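# Sharp Conditions for the Gaussian Equivalence of Bin Counts from Discontinuous Densities

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Density estimators are often built by treating bin counts as regression data. We determine when this is valid in Le Cam's sense for densities on the unit interval that are bounded above and away from 0 and may jump at unknown points. Suppose that $n$ observations are sorted into equal bins, with $w$ observations per bin on average. For densities with a bounded number (at least two) of jumps and Hölder exponent above ½ between them, the counts are asymptotically equivalent to Gaussian regression on the square-root scale if and only if $w/(\log n)^2\to\infty$. For a ball of densities of bounded variation the condition is $w/(\log n)^3\to\infty$. For monotone densities, or well-separated jumps, it is $w\to\infty$. We also give necessary and sufficient conditions for the unbinned sample to be equivalent to white noise. Under a bound on the total variation, the condition on the modulus of continuity is that of Dini and Lipschitz. The results are applied to the transfer of minimax risks.

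*Keywords*: ASYMPTOTIC EQUIVALENCE; BOUNDED VARIATION; DATA BINNING; INFORMATION BOUNDS; LE CAM DISTANCE; MONOTONE DENSITY

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $[0,1)$, and let $c_1,\ldots,c_g$ be their counts in $g$ equal bins. Cheng (1997) regarded such counts as regression responses and fitted local polynomials to them, in order to estimate
$$\theta_{\gamma,\nu}=\int f^{(\gamma)}(x)f^{(\nu)}(x)\,dx$$
when $f$ is discontinuous at the boundary of its support. That paper also drew attention to the lack of information bounds for densities that are smooth apart from jumps. Behind both the method and this remark lies one question: do the counts from a discontinuous density carry the same information as a Gaussian regression? If they do, every procedure and every lower bound for a bounded loss passes from one model to the other, constants included. Regression on counts also underlies the discontinuity test of McCrary (2008) and the wavelet method of Brown *et al.* (2010).

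For smooth densities the answer is known. Nussbaum (1996) proved that the sample is asymptotically equivalent to white noise when $f$ is bounded away from 0 and has Hölder exponent above ½. Brown and Zhang (1998) showed that exponent ½ is not enough, and Ray and Schmidt-Hieber (2018) found the order of the Le Cam distance on Hölder classes. Brown *et al.* (2004) weakened the Hölder condition to compactness in the Haar versions of the Besov norms $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. These norms are infinite for a step density with a jump at 1/3. Mariucci (2015) allowed a non-smooth factor in the density, provided that it is known. Low and Zhou (2007) treated rough densities, but compared the sample with a Poisson process.

Much less is known when there are jumps at unknown points. Full equivalence must fail, because the location of a jump leads to different limit experiments in the two models (Ibragimov and Has'minskii, 1981). For the counts, Carter (2002) obtained a Gaussian approximation without smoothness when $g\log g=o(n^{1/2})$, and Brown *et al.* (2004) removed the logarithm for Poisson counts. Such bins are too wide for discontinuous densities. Averaging over a bin that contains a jump changes even $\theta_{0,0}$ by order $1/g$, which is then much larger than $n^{-1/2}$.

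We show that the number of bins can be as large as $n$ divided by a power of $\log n$, and we find the exact power. Table 1 lists the main cases. As far as we know, the conditions in it are new.

TABLE 1
*Necessary and sufficient conditions for equivalence with the Gaussian models (1) and (2)*†

| *Class* | *Counts, with* $w=n/g$ | *Unbinned sample* |
|---|---|---|
| Monotone | $w\to\infty$ | increments over distance $1/n$ are $o(1)$ |
| Smooth apart from well-separated jumps | $w\to\infty$ | jump sizes $o(1)$ |
| Smooth apart from $K\geq2$ jumps | $w/(\log n)^2\to\infty$ | jump sizes $o\{(\log n)^{-1/2}\}$ |
| Bounded variation | $w/(\log n)^3\to\infty$ | modulus $o\{1/\log(1/t)\}$ |
| Bounded $p$-variation, $1\leq p<2$ | $w/(\log n)^{(4-p)/(2-p)}\to\infty$ | modulus $o[\{\log(1/t)\}^{-1/(2-p)}]$ |

†Densities are bounded above and away from 0, and 'smooth' means Hölder exponent above ½. The entries in the last column are conditions on the bound that defines the class.

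The upper bounds combine the localization of Nussbaum (1996) with the dyadic coupling of Brown *et al.* (2004). The new point is that, under a $p$-variation bound with $p<2$, the error of the localized coupling is controlled by the $L^4$-error of a pilot estimate, with no continuity assumption. The lower bounds come from the problem of listing the possible positions of spikes that are too weak to be detected.

Section 2 defines the experiments and states the $L^4$-criterion. The sharp conditions are given in Section 3 and are applied to minimax risks in Section 4. All proofs are in Appendix A.

## 2. THE EXPERIMENTS

Fix $0<\varepsilon\leq\frac12$, $L\geq2$ and $\frac12<\beta\leq1$. Functions on $[0,1)$ are taken to be right continuous, and *density* means a probability density with $\varepsilon\leq f\leq1/\varepsilon$. Positive constants $C$, $c$ and $\kappa$ may change from line to line. Unless stated otherwise they depend only on $\varepsilon$, $L$, $\beta$ and the index $p$ below.

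Let $\mathcal D_n$ be the experiment of observing the sample, and $\mathcal W_n$ that of observing
$$dY(x)=2\{nf(x)\}^{1/2}dx+dW(x),\qquad 0\leq x<1,\tag{1}$$
where $W$ is a Brownian motion. Put $B_i=[(i-1)/g,i/g)$. Let $\mathcal D_{n,g}$ be the experiment of observing the counts in these bins, and $\mathcal W_{n,g}$ that of observing
$$Y_i=2\Big(n\int_{B_i}f\Big)^{1/2}+Z_i,\qquad i=1,\ldots,g,\tag{2}$$
with independent standard normal $Z_i$. Write $\bar f$ for the function obtained by averaging $f$ over each bin. By sufficiency, $\mathcal D_{n,g}$ and $\mathcal W_{n,g}$ are equivalent to $\mathcal D_n$ and $\mathcal W_n$ with $f$ replaced by $\bar f$.

For experiments $\mathcal E=(P_f)$ and $\mathcal E'=(P'_f)$ on the same class, the deficiency is
$$\operatorname{def}(\mathcal E,\mathcal E')=\inf_T\sup_f\|TP_f-P'_f\|.$$
Here $T$ ranges over Markov kernels and the total variation distance takes values in $[0,1]$. The Le Cam distance $\Delta$ is the larger of the two deficiencies, and asymptotic equivalence means that $\Delta\to0$.

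For $0\leq p<2$ define the $p$-variation
$$V_p(v)=\sup_{x_0<\cdots<x_k}\sum_j|v(x_j)-v(x_{j-1})|^p,$$
with $0^0=0$. Thus $V_1$ is the total variation and $V_0$ counts the jumps of a step function. Let $\mathcal F_p$ be the class of densities that can be written as
$$f=u+v,\qquad |u(x)-u(y)|\leq L|x-y|^\beta,\qquad V_p(v)\leq L,\tag{3}$$
and let $\mathcal V_p$ be the subclass with $u=0$. The members of $\mathcal F_0$ are smooth apart from at most $L$ jumps of unknown size and position.

Our first result applies to an arbitrary subset of $\mathcal V_p$, which may depend on $n$.

*Theorem 1.* Let $1\leq p<2$ and $\mathcal F\subset\mathcal V_p$. Let $a_n$ be the larger of the values of
$$\inf_{\hat f}\sup_{f\in\mathcal F}E\min(1,\,n\|\hat f-f\|_4^4)$$
in $\mathcal D_{\lfloor n/2\rfloor}$ and in $\mathcal W_{\lfloor n/2\rfloor}$. Then, on $\mathcal F$,
$$\Delta(\mathcal D_n,\mathcal W_n)\leq Ca_n^{(2-p)/(8-2p)}.$$

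Equivalence therefore holds as soon as $f$ can be estimated with $L^4$-error $o_P(n^{-1/4})$, uniformly, from half of the data in each model.

## 3. ASYMPTOTIC EQUIVALENCE IN THE PRESENCE OF JUMPS

*Theorem 2.* Let $0\leq p<2$ and
$$\rho=(g/n)^{(2-p)/4}(\log n)^{(4-p)/4}.$$
On $\mathcal F_p$, and also on $\mathcal V_p$, each of the two deficiencies between $\mathcal D_{n,g}$ and $\mathcal W_{n,g}$ satisfies
$$c\min(1,\rho)-Cn^{-\kappa}\leq\operatorname{def}\leq C\rho+Cn^{-\kappa}\tag{4}$$
for all $n\geq2$ and $g\geq1$. Hence the two experiments are asymptotically equivalent if and only if
$$\frac{n/g}{(\log n)^{(4-p)/(2-p)}}\to\infty.$$
If $n\to\infty$ and $\rho\to\infty$, both deficiencies tend to 1.

*Remark 1.* The logarithms have a simple source. A spike that occupies one bin and has height of order $\delta=(g\log n/n)^{1/2}$ can be hidden among the fluctuations of the other bins. The class has room for about $M=\delta^{-p}$ such spikes. Their log-likelihood ratio has standard deviation of order $(M\log n)^{1/2}$ in both models, but skewness makes the two means differ by order $M\delta\log n$. The ratio of these quantities is $\rho$.

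For the unbinned sample, a bound on the size of the irregularities takes the place of the bin width.

*Theorem 3.*

(a) Let $0<\delta\leq1$. On the set of $f\in\mathcal F_0$ whose jumps have size at most $\delta$, each deficiency between $\mathcal D_n$ and $\mathcal W_n$ satisfies (4) with $\rho=\delta(\log n)^{1/2}$. Both tend to 1 if $\rho\to\infty$.

(b) Let $1\leq p<2$, and let $\omega$ be concave and non-decreasing with $\omega(0)=0$. On the set of $f\in\mathcal V_p$ with $|f(x)-f(y)|\leq\omega(|x-y|)$ for all $x$ and $y$, the experiments $\mathcal D_n$ and $\mathcal W_n$ are asymptotically equivalent if and only if
$$\omega(t)^{2-p}\log(1/t)\to0\qquad\text{as }t\to0.$$

*Remark 2.* Bounded variation and equicontinuity together do not imply equivalence. On the other hand, any Hölder exponent is enough once the $p$-variation is bounded for some $p<2$. For example, a ball in the Sobolev space $W_2^s$, $\frac12<s<1$, is uniformly Hölder continuous and has bounded $(1/s)$-variation (Friz and Victoir, 2006). Part (b) covers all these balls, whereas an embedding in $B^{1/2}_{4,4}$ requires $s\geq\frac34$.

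The logarithms disappear when the class has no hidden spikes. Let $\mathcal M$ consist of the densities of the form (3), with $p=1$, in which $v$ is monotone on every interval of length $1/L$. The direction may vary between intervals. For suitable $L$ this class contains all monotone densities, and all piecewise Hölder densities with a given Hölder constant and a given minimum distance between jumps.

*Theorem 4.*

(a) On $\mathcal M$, the experiments $\mathcal D_{n,g}$ and $\mathcal W_{n,g}$ are asymptotically equivalent if and only if $n/g\to\infty$.

(b) On the subclass of $\mathcal M$ in which $|v(x)-v(y)|\leq\delta_n$ for $|x-y|\leq1/n$, the experiments $\mathcal D_n$ and $\mathcal W_n$ are asymptotically equivalent if and only if $\delta_n\to0$.

Both conditions remain necessary if the class is restricted to step densities with at most one jump.

*Remark 3.* The support is known throughout, and the density jumps to 0 at its ends. Unknown supports and vanishing densities are not covered. The necessity statements refer to the standard Gaussian models (1) and (2).

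## 4. APPLICATIONS TO INFORMATION BOUNDS

Write $R(\mathcal E,\mathcal F)$ for the minimax risk in experiment $\mathcal E$ over the class $\mathcal F$, with randomized procedures allowed. On $\mathcal V_p$ the distance between the unbinned sample and white noise tends to 1, as the proof of theorem 2 with $g=n$ shows. Nevertheless the two models have the same minimax risks for a wide range of losses.

*Corollary 1.* Let $1\leq p<2$, and let $\ell_n(t,f)\in[0,1]$ be the loss of decision $t$. Suppose that
$$\sup\Big\{|\ell_n(t,f)-\ell_n(t,f')|:\ \text{all }t,\ f,f'\in\mathcal V_p,\ \int|f-f'|^p\leq\eta_n\Big\}\to0$$
for some sequence with $n\eta_n/(\log n)^{(4-p)/(2-p)}\to\infty$. Then
$$R(\mathcal D_n,\mathcal V_p)-R(\mathcal W_n,\mathcal V_p)\to0.$$

Because $p<2$, the condition holds for bounded uniformly continuous functions of $n^{1/2}\{t-\int\psi(f)\}$ with $\psi$ Lipschitz on $[\varepsilon,1/\varepsilon]$. This includes $\theta_{0,0}$ and the entropy. It also holds for such functions of $n^b\|t-f\|_2$ with $b<\frac12$.

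For derivative functionals, fix an integer $r\geq\max(1,\gamma,\nu)$. Let $\mathcal S_K$ be the class of densities which, outside at most $K$ break points, have derivatives of orders $1,\ldots,r$ bounded by $L$. The integral $\theta_{\gamma,\nu}$ is taken between the breaks. Put $g=\lceil n/(\log n)^3\rceil$, and let $\mathcal S_K^*$ be the subclass whose breaks are bin edges.

*Corollary 2.* Consider the loss $\ell\{(t-\theta_{\gamma,\nu})/\lambda_n\}$, where $\ell$ is bounded and uniformly continuous and $\lambda_n\geq n^{-1/2}$. Then
$$R(\mathcal D_{n,g},\mathcal S_K)=R(\mathcal W_{n,g},\mathcal S_K)+o(1)$$
and
$$R(\mathcal W_n,\mathcal S_K^*)-o(1)\leq R(\mathcal D_n,\mathcal S_K)\leq R(\mathcal W_n,\mathcal S_{2K}^*)+o(1).$$

For estimators based on these counts, information bounds of the kind requested by Cheng (1997) are thus exactly those of a Gaussian regression. For arbitrary estimators they lie between two Gaussian bounds. We do not evaluate these bounds here.

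## APPENDIX A: PROOFS

We take $n$ large, since small $n$ only affects the constants. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\operatorname{osc}(v,I)$ for the oscillation of $v$ on $I$. Three elementary facts are used repeatedly.

(i) For disjoint intervals $I$, $\sum_I\operatorname{osc}(v,I)^p\leq V_p(v)$.

(ii) If $f\in\mathcal F_p$, then $V_q(f)\leq C$ for $q=\max(p,1/\beta)\in[1,2)$.

(iii) For $p\geq1$, $V_p(\bar v)\leq V_p(v)$ by Jensen's inequality. For $p<1$, $V_p(\bar v)\leq\sum_i\operatorname{osc}(v,B_i\cup B_{i+1})^p\leq2V_p(v)$.

### A.1. *The Localized Coupling*

The first lemma is a version of an inequality of Kabanov *et al.* (1986).

*Lemma 1.* Let $P$ and $Q$ be laws of a finite sequence of variables. Let $H_j^2$ be the squared Hellinger distance between their conditional laws for the $j$th variable given the earlier ones. Then $\|P-Q\|^2\leq5\sum_jE_PH_j^2$.

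*Proof.* Work under $P$. Let $\xi_j$ be the square root of the ratio of the conditional density under $Q$ to that under $P$, and put $R_j=\xi_1\cdots\xi_j$. Given the past, $\xi_j-1$ has mean $-H_j^2/2$ and second moment at most $H_j^2$. The function $\chi(x)=(1-x)_+^2$ satisfies
$$\chi(x\xi)\leq\chi(x)+x\chi'(x)(\xi-1)+(\xi-1)^2,\qquad x,\xi\geq0,$$
by Taylor's formula if $x\leq1$ and by monotonicity if $x>1$. Since $|x\chi'(x)|\leq\frac12$, the final product $R$ has $E\chi(R)\leq\frac54\sum EH_j^2$. Finally, $\|P-Q\|=E(1-R^2)_+\leq2\{E\chi(R)\}^{1/2}$. ∎

We quote one result, theorem 5 of Brown *et al.* (2004). Let $U$ be uniform on $(-\frac12,\frac12)$, and let $G_k$ be the distribution function of $U$ plus an independent $\operatorname{Bin}(k,\frac12)$ variable. If $N\sim\operatorname{Bin}\{k,(1+d)/2\}$ is independent of $U$, then
$$H^2\big[\text{law of }\Phi^{-1}\{G_k(N+U)\},\ \mathcal N(d\sqrt k,1)\big]\leq C(d^2+kd^4)\tag{5}$$
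for all $k\geq0$ and $|d|<1$, with an absolute constant $C$.

Let $f$ and $f_0$ be densities and let $F_0$ be the distribution function of $f_0$. Put
$$r=(f/f_0)\circ F_0^{-1},\qquad h=r-1.$$
A subscript $I$ on $r$ or $h$ denotes the average over the dyadic interval $I$. With $J=\lceil\log_2n\rceil$, define
$$\sigma_I^2=\frac1{|I|}\int_I(r-r_I)^2,\qquad S_k=\sum_{|I|=2^{-k}}\sigma_I^2,\qquad A(f,f_0)=n\|h\|_4^4+\sum_{k=0}^JS_k.$$
Note that $\varepsilon^2\leq r\leq\varepsilon^{-2}$ and $\|h\|_4\leq C\|f-f_0\|_4$.

*Lemma 2.* For each $f_0$ and $m\leq n$ there are kernels from $\mathcal D_m$ to $\mathcal W_m$ and back whose errors, at every density $f$, are at most $CA(f,f_0)^{1/2}$.

*Proof.* The variables $F_0(X_i)$ have density $r$. The process $t\mapsto\int_0^{F_0^{-1}(t)}f_0^{1/2}dY$ has the form (1) with drift $2(mr)^{1/2}$. Both transformations are invertible, so we work with $r$.

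Averaging $r$ over the dyadic intervals of length $2^{-J}$ changes it by at most $S_J/n$ in squared $L^2$-norm. This changes the law in either model by at most $CS_J^{1/2}$, and it does not increase $\|h\|_4$ or any $S_k$. We may therefore suppose that $r$ is constant on these intervals. Their counts are then sufficient in $\mathcal D_m$, and the Haar coefficients of levels below $J$ are sufficient in $\mathcal W_m$.

Let $I$ be dyadic with $|I|>2^{-J}$, and let $I'$ and $I''$ be its halves. Put $b_I=(h_{I'}-h_{I''})/2$ and $d_I=b_I/r_I$. Let $N_I$ be the count in $I$, with mean $\lambda_I=m|I|r_I$. Given $N_I$, the count $N_{I'}$ is $\operatorname{Bin}\{N_I,(1+d_I)/2\}$. Using independent uniform variables $U_I$, define
$$Z_I=\Phi^{-1}\{G_{N_I}(N_{I'}+U_I)\},$$
and generate an independent $Z_*\sim\mathcal N(2\sqrt m,1)$. Order the intervals from coarse to fine. Starting from $N_{[0,1)}=m$, the counts are recovered recursively from the $Z_I$, and the conditional law of $Z_I$ given its predecessors depends only on $N_I$. Both kernels are thus obtained once we bound the distance between the law of $(Z_*,(Z_I))$ and that of the Gaussian Haar coefficients.

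Write $2\sqrt r=2+h-e$, where $e=(\sqrt r-1)^2\leq h^2$, and let $\psi_I$ be the normalized Haar function on $I$. The Gaussian coefficients are independent, with unit variances and means
$$\zeta_*=\sqrt m\Big(2-\int e\Big),\qquad \zeta_I=\sqrt m\,\big(|I|^{1/2}b_I-\langle e,\psi_I\rangle\big).$$
Since $d_I\sqrt{\lambda_I}=(m|I|)^{1/2}b_Ir_I^{-1/2}$,
$$(\zeta_I-d_I\sqrt{\lambda_I})^2\leq Cm\big(|I|b_I^2h_I^2+\langle e,\psi_I\rangle^2\big).$$
Also $E(\sqrt{N_I}-\sqrt{\lambda_I})^2\leq1$ and $H^2\{\mathcal N(x,1),\mathcal N(y,1)\}\leq(x-y)^2/4$. By lemma 1, inequality (5) and Bessel's inequality, the squared total variation distance is at most
$$C\Big\{\sum_Ib_I^2+m\sum_I|I|(b_I^4+b_I^2h_I^2)+m\|h\|_4^4\Big\}.$$
We have $b_I^2\leq\sigma_I^2$. The identity
$$\tfrac12(h_{I'}^4+h_{I''}^4)-h_I^4=b_I^4+6b_I^2h_I^2,$$
multiplied by $|I|$ and summed over $I$, telescopes to $\|h\|_4^4$. This bounds the middle sum and proves the lemma. ∎

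The next step is the two-sample argument of Nussbaum (1996). Put $m=\lfloor n/2\rfloor$. A *pilot* is an estimator whose values form a countable set of densities.

*Lemma 3.* Suppose that each of $\mathcal D_m$ and $\mathcal W_m$ has a pilot $f_0$ with $E\min\{1,A(f,f_0)\}\leq\alpha$ for all $f\in\mathcal F$. Then $\Delta(\mathcal D_n,\mathcal W_n)\leq C\alpha^{1/2}$ on $\mathcal F$.

*Proof.* Compute the pilot from the first factor of $\mathcal D_m\otimes\mathcal D_{n-m}$, keep that factor, and apply lemma 2 to the second. This shows that the distance to $\mathcal D_m\otimes\mathcal W_{n-m}$ is at most $C\alpha^{1/2}$. Next compute a pilot from $\mathcal W_{n-m}$, which is at least as informative as $\mathcal W_m$, and convert the first factor. The result is $\mathcal W_m\otimes\mathcal W_{n-m}$, which is equivalent to $\mathcal W_n$ by sufficiency. ∎

### A.2. *Proof of Theorem 1*

Suppose that $V_q(f)+V_q(f_0)\leq C$ for some $q\in[1,2)$. Variation is unchanged by a monotone change of variable, so $\sum_{|I|=2^{-k}}\sigma_I^q\leq V_q(r)\leq C$. Jensen's inequality gives $\sum_{|I|=2^{-k}}\sigma_I^4\leq2^k\|h\|_4^4$. By Hölder's inequality,
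$$S_k\leq C(2^k\|h\|_4^4)^{\vartheta},\qquad\vartheta=\frac{2-q}{4-q}.\tag{6}$$
Take $q=p$ and sum over $k\leq J$. Then
$$\min\{1,A(f,f_0)\}\leq C\min(1,n\|f-f_0\|_4^4)^\vartheta.$$
Any estimator can be replaced by an almost nearest member of a countable $L^4$-dense subset of $\mathcal F$. This at most doubles its error, up to an arbitrarily small amount. Jensen's inequality and lemma 3 complete the proof. ∎

### A.3. *An Upper Bound with the Correct Logarithm*

*Proposition 1.* Let $0\leq p<2$ and $\delta=(g\log n/n)^{1/2}$. Let $\mathcal G$ be the set of densities of the form (3) with $\operatorname{osc}(v,B_i)\leq\delta$ for every $i$. On $\mathcal G$,
$$\Delta(\mathcal D_n,\mathcal W_n)^2\leq C(\delta^{2-p}\log n+n^{-\kappa}).$$

*Proof.* We may suppose that $\delta\leq1$. We may also suppose that $g\geq n^{1/2}$, because replacing a smaller $g$ by a multiple in $[n^{1/2},2n^{1/2}]$ enlarges $\mathcal G$ and gives a bound $O(n^{-\kappa})$.

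*Step 1: the pilot.* We use a multiscale estimator of the type introduced by Nemirovskii (1985). Let $\varphi(x)=x$ in $\mathcal D_m$ and $\varphi(x)=\sqrt x$ in $\mathcal W_m$. For an interval $I$, let $T_I$ be the empirical frequency of $I$ in the first case and $\int_IdY/(2\sqrt m)$ in the second. Each bin has length at least $\log n/n$. By Bernstein's inequality or the normal tail bound, with probability at least $1-1/n$,
$$\Big|T_I-\int_I\varphi(f)\Big|\leq C_1(|I|\log n/n)^{1/2}\tag{7}$$
for all intervals $I$ that are unions of bins. Enumerate a countable $L^1$-dense subset of $\mathcal G$. Let $f_0$ be its first member that satisfies (7) with $2C_1$ in place of $C_1$, or its first member if none does. From now on we work on the event (7), and we put $z=f-f_0$.

The difference $\varphi(f)-\varphi(f_0)$ has the sign of $z$ and modulus at least $c|z|$. Hence, for $t>0$ and intervals $I$ that are unions of bins,
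$$z\geq t\text{ on }I\quad\text{or}\quad z\leq-t\text{ on }I\qquad\Longrightarrow\qquad|I|\leq\frac{C\log n}{nt^2}.\tag{8}$$
The oscillation of $z$ on a bin is at most $2\delta+2Lg^{-\beta}\leq C\delta$. Applying (8) to single bins gives $\sup|z|\leq C\delta$. It follows that (8) holds for all intervals. Indeed, removing the incomplete bins loses a length of at most $2/g=2\log n/(n\delta^2)$, and only $t\leq C\delta$ can occur.

*Step 2: the $L^4$-error.* Let $t\geq t_0=C_2(\log n/n)^{\beta/(2\beta+1)}$, and put $l=C_3\log n/(nt^2)$. Partition $[0,1)$ into intervals with lengths between $l$ and $2l$. If $C_3$ is large, (8) shows that $z$ oscillates by at least $t/2$ on any of these intervals that meets $\{|z|>t\}$. If $C_2$ is then taken large, the Hölder parts of $f$ and $f_0$ account for at most $t/4$ of this oscillation. By fact (i) there are at most $Ct^{-p}$ such intervals. Thus $\{|z|>t\}$ has measure at most $Ct^{-p-2}\log n/n$, and
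$$n\|z\|_4^4\leq nt_0^4+C\log n\int_0^{C\delta}t^{1-p}dt\leq C(n^{-\kappa}+\delta^{2-p}\log n).\tag{9}$$
Here we have used $\beta>\frac12$.

*Step 3: the sums $S_k$.* By fact (ii), (6) and (9), the levels with $2^k\leq n^{1/2}$ contribute at most $C(n^{-1/2}\log n)^\vartheta$ in total. At a finer level, let $o_I$ be the sum of the oscillations on $F_0^{-1}(I)$ of the components $v$ of $f$ and $f_0$. This interval has length at most $2^{-k}/\varepsilon$, and $\sup|h|\leq C\delta$. Therefore
$$\sigma_I\leq C\{2^{-k\beta}+\min(\delta,o_I)\},$$
and fact (i) gives $S_k\leq C\{2^{-k(2\beta-1)}+\delta^{2-p}\}$. There are $O(\log n)$ levels. Hence $A(f,f_0)\leq C(\delta^{2-p}\log n+n^{-\kappa})$ on the event (7), and lemma 3 applies. ∎

### A.4. *A Lower Bound from Hidden Spikes*

Let $\phi$ be either the indicator of $[0,1)$ or the tent function $(1-|2x-1|)_+$. Given an integer $M$ and a width $a$, put $N=\lfloor1/(Ma)\rfloor$. Divide $\{0,\ldots,MN-1\}$ into $M$ blocks of size $N$. Let $\Theta$ be the collection of sets $\alpha$ that contain one index from each block, and define
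$$h_\alpha(x)=\eta\Big\{\sum_{j\in\alpha}\phi(x/a-j)-Ma\int\phi\Big\}.$$
Then $\int h_\alpha=0$ and $|h_\alpha|\leq\eta$. Moreover $V_p(h_\alpha)\leq2M\eta^p$, for every $p$ in the case of the indicator and for $p\geq1$ in the case of the tent.

*Proposition 2.* There is an absolute constant $\eta_0\in(0,\frac12]$ with the following property. Suppose that $0<\eta\leq\eta_0$ and
$$1\leq M\leq n^{1/10},\qquad a\leq n^{-4/5},\qquad c_1\log n\leq na\eta^2\leq\tfrac1{20}\log n.$$
On any class containing all the densities $1\pm h_\alpha$, both deficiencies between $\mathcal D_n$ and $\mathcal W_n$ are at least
$$c\min\{1,\eta(M\log n)^{1/2}\}-Cn^{-1/4},$$
where $c$ and $C$ depend only on $c_1>0$. Both tend to 1 if $\eta^2M\log n\to\infty$.

*Proof.* Fix one of the two signs, let $f_\alpha=1\pm h_\alpha$, and give $\alpha$ the uniform prior. In either model write $P_\alpha$ for the law under $f_\alpha$, $\bar P$ for the mixture and $P_0$ for the law under the uniform density.

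*Step 1: a decision problem.* We adapt the information density method of channel coding; see Polyanskiy *et al.* (2010). A decision is a list $\mathcal L\subset\Theta$, and its gain is
$$1(\alpha\in\mathcal L)-e^t|\mathcal L|/|\Theta|.$$
Put $\iota_\alpha=\log(dP_\alpha/d\bar P)$. The posterior probability of $\alpha$ is $e^{\iota_\alpha}/|\Theta|$. Hence the Bayes list is $\{\alpha:\iota_\alpha>t\}$, and the Bayes gain is
$$\Gamma_{\mathcal E}(t)=E(1-e^{t-\iota_\alpha})_+,$$
where the expectation is under the joint law of $\alpha$ and the data. The Bayes list has at most $e^{-t}|\Theta|$ members, so its gain always lies in $[-1,1]$. Applying the Bayes rule of $\mathcal E'$ to data simulated from $\mathcal E$ gives
$$\Gamma_{\mathcal E'}(t)-\Gamma_{\mathcal E}(t)\leq2\operatorname{def}(\mathcal E,\mathcal E').\tag{10}$$

*Step 2: the spikes are hidden.* For independent $\alpha$ and $\alpha'$, the overlap $k=|\alpha\cap\alpha'|$ is $\operatorname{Bin}(M,1/N)$. In $\mathcal D_n$,
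$$\int\frac{dP_\alpha\,dP_{\alpha'}}{dP_0}=\Big(1+\int h_\alpha h_{\alpha'}\Big)^n\leq\exp(kna\eta^2).$$
In $\mathcal W_n$ the same integral equals $\exp\{4n\langle\sqrt{f_\alpha}-1,\sqrt{f_{\alpha'}}-1\rangle\}$. The function $2(\sqrt{f_\alpha}-1)$ is a constant of modulus at most $\sqrt2\,\eta Ma$, plus $M$ spikes of width $a$ and modulus at most $\sqrt2\,\eta$. The exponent is therefore at most $2kna\eta^2+6n\eta^2M^2a^2$. Since $M/N\leq2M^2a\leq2n^{-3/5}$, in both models
$$1+\chi^2(\bar P,P_0)\leq\exp(M^2a\log n)\,(1+n^{1/10}/N)^M=1+O(n^{-1/2}).$$
With $\Lambda=d\bar P/dP_0$, it follows that
$$E_{\bar P}\min(1,|\log\Lambda|)\leq2E_{P_0}(\Lambda|\Lambda-1|)\leq Cn^{-1/4}.$$
The function $(1-e^{-x})_+$ is bounded by 1 and has Lipschitz constant 1. At a cost of $O(n^{-1/4})$ we may thus replace $\iota_\alpha$ in $\Gamma$ by $\log(dP_\alpha/dP_0)$.

*Step 3: the two means differ.* Let $s^2=n\int h_\alpha^2$, which is of exact order $M\log n$. Under $P_\alpha$, the variable $\log(dP_\alpha/dP_0)$ has standard deviation $s_{\mathcal E}=s\{1+O(\eta)\}$ in both models. Its means are
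$$m_{\mathcal D}=n\int f_\alpha\log f_\alpha,\qquad m_{\mathcal W}=2n\int(\sqrt{f_\alpha}-1)^2.$$
Now
$$(1+x)\log(1+x)-x-2(\sqrt{1+x}-1)^2=x^3/12+O(x^4)$$
and $\int h_\alpha^3=\eta^3Ma\{\int\phi^3+O(Ma)\}$. If $\eta_0$ is small, $m_{\mathcal D}-m_{\mathcal W}$ has the chosen sign, and its modulus $D$ is of exact order $\eta s^2$.

The log-likelihood ratio is normal in $\mathcal W_n$. In $\mathcal D_n$ it is a sum of independent terms bounded by $C\eta$. Also $(1-e^{-x})_+$ is the distribution function of a standard exponential variable $\xi$. The Berry–Esseen theorem gives, uniformly in $t$,
$$\Gamma_{\mathcal E}(t)=E\,\Phi\{(m_{\mathcal E}-t-\xi)/s_{\mathcal E}\}+O(\eta/s+n^{-1/4}).\tag{11}$$

*Step 4: conclusion.* Let $\mathcal E'$ be the model with the larger mean and $\mathcal E$ the other, and take $t=m_{\mathcal E}$. Since $|1/s_{\mathcal E}-1/s_{\mathcal E'}|\leq C\eta/s$, equation (11) yields
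$$\Gamma_{\mathcal E'}(t)-\Gamma_{\mathcal E}(t)\geq c\min(1,\eta s)-C\eta/s-Cn^{-1/4}.$$
As $s\to\infty$, the middle term is absorbed by the first. Inequality (10) gives the stated bound.

If $\eta s\to\infty$, put $t_j=m_{\mathcal E}+jD/3$ for $j=1,2$. By (11), $\Gamma_{\mathcal E'}(t_2)\to1$ and $\Gamma_{\mathcal E}(t_1)\to0$. In $\mathcal E'$ a list of size at most $e^{-t_2}|\Theta|$ therefore contains $\alpha$ with probability tending to 1. In $\mathcal E$ any such list contains $\alpha$ with probability at most $\Gamma_{\mathcal E}(t_1)+e^{-D/3}\to0$. Hence $\operatorname{def}(\mathcal E,\mathcal E')\to1$.

Changing the sign interchanges the two models. ∎

### A.5. *Proof of Theorem 2*

Put $\delta=(g\log n/n)^{1/2}$, so that $\rho^2=\delta^{2-p}\log n$. Fix $b$ with $1/(2\beta)<b<1$.

Suppose first that $g\leq n^b$. By facts (ii) and (iii), $\bar f$ has bounded $q$-variation, and it is constant on bins. Proposition 1, with $q$ in place of $p$, $u=0$ and a larger $L$, gives $\Delta\leq Cn^{-\kappa}$.

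Suppose next that $g>n^b$. Then $u+\bar v$ integrates to 1 and lies within $Lg^{-\beta}$ of $\bar f$. Replacing $\bar f$ by $u+\bar v$ changes the law in either model by at most $C(ng^{-2\beta})^{1/2}\leq Cn^{-\kappa}$. Proposition 1 applies to these densities, with $\varepsilon/2$ and $2L$ in place of $\varepsilon$ and $L$. This proves the upper bound.

The lower bound is trivial if $\delta<n^{-1/20}$. Otherwise put $\delta_1=\min(1,\delta)$, and let $a$ be the smallest multiple of $1/g$ that is at least $\log n/n$. Then $\log n\leq na\delta_1^2\leq2\log n$. Apply proposition 2 with the indicator function and
$$M=\lfloor\delta_1^{-p}\rfloor,\qquad\eta=\min(\eta_0,\tfrac17)\,\delta_1.$$
The densities $1\pm h_\alpha$ lie in $\mathcal V_p$. They are constant on bins, so for them the binned and unbinned experiments are equivalent. Finally, $\eta(M\log n)^{1/2}$ is of exact order $\min\{\rho,(\log n)^{1/2}\}$. ∎

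### A.6. *Proof of Theorem 3*

(a) The oscillation of $v$ is at most $L\delta$. Proposition 1 with $p=0$ and $g=\lceil nL^2\delta^2/\log n\rceil$ gives the upper bound. For the lower bound we may suppose that $\delta\geq n^{-1/20}$. Apply proposition 2 with the indicator function, $M=1$, $a=\log n/(n\delta^2)$ and $\eta=\min(\eta_0,\frac17)\delta$.

(b) If the condition holds, put $\delta'=\max\{\omega(n^{-1/2}),n^{-1/5}\}$ and $g=\lceil n\delta'^2/\log n\rceil$. Then $g\geq n^{1/2}$, so $f$ oscillates by at most $\delta'$ on each bin. Since $\delta'^{\,2-p}\log n\to0$, proposition 1 gives equivalence.

If the condition fails, put $\delta=(\log n)^{-1/(2-p)}$. By the monotonicity of $\omega$, there is a constant $c_2\in(0,\min(\eta_0,\frac17)]$ such that $\omega(1/n)\geq c_2\delta$ for infinitely many $n$. For these $n$ use the tent function with
$$\eta=c_2\delta,\qquad a=\log n/(n\delta^2),\qquad M=\lfloor\delta^{-p}\rfloor.$$
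We have $\eta\leq\omega(a/2)$, so concavity gives
$$|h_\alpha(x)-h_\alpha(y)|\leq\eta\min(1,2|x-y|/a)\leq\omega(|x-y|).$$
The densities $1\pm h_\alpha$ thus belong to the class. As $\eta^2M\log n$ is bounded away from 0, proposition 2 excludes equivalence. ∎

### A.7. *Proof of Theorem 4*

We need a pilot whose error has no logarithmic factor. Its analysis follows the usual min–max bounds for isotonic regression (Zhang, 2002), modified so that the direction of monotonicity need not be known.

*Lemma 4.* Let $n^{1/2}\leq g\leq n$ and $\tau=(g/n)^{1/2}$. On the subclass of $\mathcal M$ with $\operatorname{osc}(v,B_i)\leq2\tau$ for all $i$, the quantity $a_n$ of theorem 1 is at most $C(\tau+n^{-\kappa})$.

*Proof.* With $\varphi$ and $T_I$ as in Section A.3, write $y_j=gT_{B_j}=\mu_j+\xi_j$, where $\mu_j$ is the mean of $\varphi(f)$ on $B_j$. A double subscript $ab$ denotes an average over $j=a,\ldots,b$. Put $l=n^{-1/(2\beta+1)}$ and $Q=\lceil lg\rceil$. For a given $i$, let $a_0=\max(1,i-Q+1)$ and $b_0=\min(g,i+Q-1)$. Define
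$$\hat\mu_i=\min_a\max_by_{ab}+\max_a\min_by_{ab}-y_{a_0b_0},$$
where $a_0\leq a\leq i\leq b\leq b_0$.

Put $\Xi_a=\max_b|\xi_{ab}|$ and $\Xi'_b=\max_a|\xi_{ab}|$. In the Gaussian model $\xi_{ab}$ is a martingale as $b$ decreases. In the density model the same is true of $y_{ab}/\mu_{ab}$, which is a count divided by its mean. Doob's inequality and the normal and binomial fourth moments give
$$E\,\Xi_a^4\leq C\tau^4(i-a+1)^{-2},\qquad E\,\Xi_b'^{\,4}\leq C\tau^4(b-i+1)^{-2}.\tag{12}$$

Fix $x_i\in B_i$, and let $\nu_j$ be the mean of $\varphi\{u(x_i)+v\}$ on $B_j$. For $a_0\leq j\leq b_0$ this sequence is monotone, and
$$|\mu_j-\nu_j|\leq Cl^\beta,\qquad|\nu_j-\nu_i|\leq C|\bar v_j-\bar v_i|,$$
where $\bar v_j$ is the mean of $v$ on $B_j$. Replacing $\mu_j$ by $\nu_j$ changes $\hat\mu_i$ by at most $Cl^\beta$. Suppose that this has been done and that $\nu_j$ is non-increasing. For any admissible $a$ and $b$, the first term of $\hat\mu_i$ lies between $\nu_b-\Xi_b'$ and $\nu_a+\Xi_a$. The second lies between $\nu_{a_0b_0}-\Xi_{a_0}$ and $\nu_{a_0b_0}+\Xi'_{b_0}$. The non-decreasing case follows by changing the sign of $y$. Thus, in both cases,
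$$|\hat\mu_i-\mu_i|\leq C\big(l^\beta+|\bar v_a-\bar v_i|+|\bar v_b-\bar v_i|+\Xi_a+\Xi'_b+\Xi_{a_0}+\Xi'_{b_0}\big).$$

Let $k_i$ be the largest $k\in\{1,2,4,\ldots\}$ such that $k\leq\min(i,Q)$ and $|\bar v_{i-k+1}-\bar v_i|\leq\tau k^{-1/2}$. Define $k_i'$ in the same way to the right of $i$. By (12),
$$E(\hat\mu_i-\mu_i)^4\leq C(l^{4\beta}+\tau^4k_i^{-2}+\tau^4k_i'^{\,-2}).$$
If $k_i=k\leq Q/2$, then either $i<2k$ or $|\bar v_{i-2k+1}-\bar v_i|>\tau(2k)^{-1/2}$. The sum of these increments over $i$ is at most $2kL$, so there are at most $Ck^{3/2}/\tau$ such indices. Summing over powers of 2 gives $\sum_ik_i^{-2}\leq C(1/\tau+g/Q^2)$, and the same bound holds for $k_i'$. Consequently
$$\frac ng\sum_iE(\hat\mu_i-\mu_i)^4\leq C\Big(nl^{4\beta}+\tau+\frac1{nl^2}\Big)\leq C(\tau+n^{-\kappa}).$$
Replacing $\varphi(f)$ by its bin means adds at most
$$C\Big\{ng^{-4\beta}+\tau^{-2}\sum_i\operatorname{osc}(v,B_i)^4\Big\}\leq C(n^{-\kappa}+\tau).$$
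It remains to truncate $\hat\mu_i$ to $[\varphi(\varepsilon),\varphi(1/\varepsilon)]$ and to apply $\varphi^{-1}$. ∎

*Sufficiency.* By fact (ii), theorem 1 applies to subsets of $\mathcal M$, with index $1/\beta$ and a larger $L$. In part (a), the range $g\leq n^b$ is covered by theorem 2. For $g>n^b$, replace $\bar f$ by $u+\bar v$ as in Section A.5. These densities satisfy the conditions of lemma 4 with $\varepsilon/2$ and $2L$, and $\tau\to0$.

In part (b) we may suppose that $\delta_n\geq1/\log n$. Take $g=\lceil n\delta_n^{1/2}\rceil$. The oscillation of $v$ on a bin is at most $\lceil\delta_n^{-1/2}\rceil\delta_n\leq2\tau$, and again $\tau\to0$.

*Necessity.* Suppose that the condition fails, and pass to a subsequence on which $n/g$ is bounded, or $\delta_n$ is bounded away from 0. Compare the uniform density with $1+\eta(1_{[0,a)}-a)$ for a small fixed $\eta>0$. In part (a) let $a$ be the smallest multiple of $1/g$ that is at least $1/n$, and in part (b) let $a=1/n$. Along a further subsequence $na\to\lambda\in[1,\infty)$.

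Under the uniform density, the log-likelihood ratio in the density model converges in law to $N\log(1+\eta)-\lambda\eta$, where $N$ is Poisson with mean $\lambda$. In the Gaussian model the limit is normal. Let $\Lambda$ be the likelihood ratio. For each $t>0$, $E\min(\Lambda,t)$ is a fixed multiple of a Bayes risk of testing, so equivalence would force it to have the same limit in both models. These limits determine the limit law of $\Lambda$, which gives a contradiction. ∎

### A.8. *Proofs of the Corollaries*

For corollary 1 we may suppose that $\eta_n\leq n^{-3/4}$. Take $g=\lceil C_4/\eta_n\rceil$ with $C_4$ large, and let $\mathcal H$ be the set of members of $\mathcal V_p$ that are constant on bins. By theorem 2, $\mathcal D_n$ and $\mathcal W_n$ are asymptotically equivalent on $\mathcal H$. It suffices to show, in each model, that the minimax risk over $\mathcal V_p$ exceeds that over $\mathcal H$ by $o(1)$.

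In $\mathcal D_n$, move each observation to a uniformly distributed point of its bin. This gives a sample from $\bar f\in\mathcal H$, and $\int|f-\bar f|^p\leq L/g\leq\eta_n$.

In $\mathcal W_n$, keep the increments over the bins and fill in the path with new Brownian bridges. This gives model (1) with $f$ replaced by $\tilde f$, the square of the bin average of $\sqrt f$. On each bin, $\tilde f$ lies between the infimum and the supremum of $f$. Since $V_p$ is a convex function of the bin values, $V_p(\tilde f)\leq L$. By fact (i), $0\leq1-\int\tilde f\leq C/g$. Hence $f^*=(1-t)\tilde f+t/\varepsilon$ belongs to $\mathcal H$ for some $0\leq t\leq C/g$. The laws under $\tilde f$ and $f^*$ differ by at most $Cn^{1/2}/g\to0$, and $\int|f-f^*|^p\leq C/g\leq\eta_n$. The assumption on the loss completes the proof. ∎

For corollary 2, note that $\mathcal S_{2K}\subset\mathcal F_0$ with $\beta=1$ and a larger $L$. The first assertion follows from theorem 2. By proposition 1, $\mathcal D_n$ and $\mathcal W_n$ are asymptotically equivalent on $\mathcal S_{2K}^*$. Since $\mathcal S_K^*\subset\mathcal S_K$, this gives the lower bound.

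For the upper bound, given $f\in\mathcal S_K$, let $f^*$ be obtained by averaging $f$ over those bins that contain a break. Then $f^*\in\mathcal S_{2K}^*$, and $\theta_{\gamma,\nu}$ changes by $O(1/g)=o(\lambda_n)$. Redistributing the observations within their bins gives a sample from $\bar f$. Because $\sup|\bar f-f^*|\leq L/g$, its law is within $Cn^{1/2}/g\to0$ of that of a sample from $f^*$. Therefore
$$R(\mathcal D_n,\mathcal S_K)\leq R(\mathcal D_n,\mathcal S_{2K}^*)+o(1)=R(\mathcal W_n,\mathcal S_{2K}^*)+o(1).\qquad∎$$
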